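# SPACE DECOMPOSITIONS OF OPTIMAL OVERLAP FOR SYMMETRIC M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two basic decompositions of subspace correction theory, multilevel and overlapping, are shown to have counterparts for every symmetric positive definite M-matrix of order $n$. The first consists of one-dimensional subspaces in $O(\log n)$ levels. Level $j$ contains $O(2^j)$ vectors with $O(2^{-j}n)$ nonzero entries each, every unknown lies in $O(\log n)$ supports, and one sweep of successive corrections, in a suitable order, halves the error in the energy norm. The second consists, for any $2\le N<n$, of a coarse space of dimension at most $N$ and $O(N\log N)$ subdomains with $O(n/N)$ unknowns each. Its overlap and the condition number of the parallel method are $O(\log N)$. All constants are absolute, and both logarithms are necessary in the worst case.

With constants depending on the dimension and the shape regularity, the results hold for linear finite elements on unstructured meshes with any positive integrable scalar coefficient. The first result fails for tensor coefficients. Its proof uses an abstract theorem that produces a uniformly convergent successive method from a stable decomposition into one-dimensional subspaces, without a strengthened Cauchy–Schwarz inequality. The decompositions depend on the matrix, and the cost of finding them is not estimated.

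**Key words.** domain decomposition, Gauss–Seidel, M-matrix, multilevel method, rough coefficients, space decomposition, subspace correction

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

We consider the linear system

$$Au=f, \tag{1.1}$$

where $A$ is a symmetric positive definite (SPD) matrix of order $n$. In the theory of Xu [28], an iterative method for (1.1) is specified by a decomposition $\mathbb R^n=\sum_i\mathcal V_i$, on which corrections are made in parallel (PSC) or in succession (SSC). Convergence is estimated through a stability constant $K_0$ and an interaction constant $K_1$. For a diffusion equation with a smooth coefficient on a quasi-uniform hierarchy of meshes, both are bounded for the multilevel decomposition and for overlapping subdomains with a coarse grid.

That theory takes the decomposition as given. We ask whether good decompositions still exist when the coefficient is arbitrary and there is no hierarchy of meshes. Stability alone is easy to obtain, since any $A$-orthogonal basis has $K_0=1$. The question is whether it can be obtained with supports and coarse spaces as small as in the model problem.

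We shall answer this question under the assumption

$$\hat A\le A\le\rho\hat A,\qquad \hat A\text{ SPD with nonpositive off-diagonal entries}. \tag{1.2}$$

Thus $\rho=1$ for an M-matrix. For linear finite elements with a scalar coefficient, $\rho$ depends only on the dimension and the shape regularity. For fixed $\rho$ the results are as follows.

1. *Multilevel methods* (Theorem 5.5). There is a sequence of vectors, with the same level counts, support sizes and $O(\log n)$ overlap as the multilevel nodal functions on a uniform mesh, for which SSC has contraction number at most $1/2$. This order of overlap is necessary already for the discrete Laplacian (Theorem 5.6).

2. *Domain decomposition methods* (Theorem 6.4). For $2\le N<n$ there are subdomains with $O(n/N)$ unknowns and overlap $O(\log N)$, and a coarse space of dimension at most $N$, for which $K_0=O(1)$. The PSC condition number is $O(\log N)$, independently of $n$ and of the entries of $A$. No smaller order in $N$ holds for all M-matrices (Theorem 6.5).

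For the first result we have no uniform bound on $K_1$, so the convergence theorem of [28] does not suffice. We replace it by Theorem 3.2, which holds for every SPD matrix. It shows that $K_1$ can be dispensed with when the subspaces are one-dimensional and we may choose which ones to visit and in what order.

These are existence theorems. The multilevel sweep interleaves the levels and costs $O(\operatorname{nnz}(A)\log n)$ operations, like Algorithm 4.1 of [28] in the model problem. We do not obtain a V-cycle of linear cost. The subdomains need not be connected, and the coarse space need not have a local basis. Nor do we improve the running times of the graph-theoretic solvers [13], [15], [25], which use sparsified auxiliary matrices in place of Galerkin corrections. Other related work is discussed at the end of each section.

Section 2 fixes notation, and §3 contains the abstract theory. Section 4 discusses assumption (1.2). Multilevel and domain decomposition methods are treated in §§5 and 6. The Appendix gives a counterexample for tensor coefficients.

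## 2. Preliminaries

Vectors are regarded as functions of an index $x\in\{1,\dots,n\}$. The Euclidean inner product is $(\cdot,\cdot)$, and $(u,v)_A=(Au,v)$. Inequalities between symmetric operators refer to quadratic forms. Inequalities between vectors, products of vectors and functions of vectors are taken entrywise. We write $a\lesssim b$ for $a\le Cb$, and constants are absolute unless stated otherwise.

**2.1. Subspace corrections.** Let $P_i$ be the $A$-orthogonal projection onto $\mathcal V_i$. All subspace problems are solved exactly. The preconditioned PSC operator and the SSC error operator are

$$T=\sum_iP_i,\qquad E_J=(I-P_J)\cdots(I-P_1).$$

Let $K_0$ be the least constant such that every $v$ can be written as $\sum_iv_i$, with $v_i\in\mathcal V_i$ and $\sum_i\|v_i\|_A^2\le K_0\|v\|_A^2$. By [28, (4.5) and Remark 4.3],

$$\lambda_{\min}(T)=K_0^{-1}. \tag{2.1}$$

The *overlap* $\Delta$ is the maximum over $x$ of the number of subspaces containing a vector with $v(x)\ne0$. Repeated subspaces are counted repeatedly. The coarse space of §6 is not counted.

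If $\mathcal V_i=\operatorname{span}\{\phi_i\}$, a correction reads

$$u\leftarrow u+\frac{(f-Au,\phi_i)}{\|\phi_i\|_A^2}\,\phi_i .$$

It uses only the rows of $A$ in $\operatorname{supp}\phi_i$, so a sweep costs $O(\Delta\operatorname{nnz}(A))$ operations.

**LEMMA 2.1.** *If $\|E_J\|_A\le1/2$, then $K_0\le3$.*

*Proof.* Given $v$, let $w=(I-E_J)^{-1}v$ and $v_i=P_iE_{i-1}w$, with $E_0=I$. Then $\sum_iv_i=v$, $\|w\|_A\le2\|v\|_A$, and

$$\sum_i\|v_i\|_A^2=\|w\|_A^2-\|E_Jw\|_A^2=(v,w+E_Jw)_A\le3\|v\|_A^2.\qquad\square$$

**2.2. Weighted decompositions.** A *weighted decomposition* for $A$ is a finite family of nonzero vectors $\phi_\alpha$ and weights $\mu_\alpha>0$ such that

$$(A^{-1}b,b)\le\sum_\alpha\mu_\alpha\frac{(b,\phi_\alpha)^2}{\|\phi_\alpha\|_A^2}\qquad\forall b\in\mathbb R^n. \tag{2.2}$$

Equivalently, $\sum_\alpha\mu_\alpha P_\alpha\ge I$ in $(\cdot,\cdot)_A$, where $P_\alpha$ projects onto $\operatorname{span}\{\phi_\alpha\}$. By (2.1), any decomposition into one-dimensional subspaces satisfies (2.2) with all weights equal to $K_0$. We write $\mu(F)=\sum_{\alpha\in F}\mu_\alpha$.

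*Bibliographic comments.* The framework is that of [28, §§3–4]. The telescoping identity in Lemma 2.1 is the one behind [28, Lemma 4.3].

## 3. Convergence theory

In this section $A$ is any SPD matrix. We shall turn a weighted decomposition into an SSC method that visits $\phi_\alpha$ only $O(\mu_\alpha)$ times on average. We begin with an algebraic identity.

**LEMMA 3.1.** *Let $W$ be symmetric, $E$ square, and $f(Y)=\det(W+E^{\mathsf T}YE)$. For a unit vector $\phi$, put $P=\phi\phi^{\mathsf T}$, $Q=I-P$ and $w=E^{\mathsf T}\phi$. Then, for symmetric $Y$,*

$$w^{\mathsf T}\operatorname{adj}(W+E^{\mathsf T}YE)\,w=f(P+QYQ)-f(QYQ).$$

*Proof.* For any square matrix $S$,

$$\det(S+ww^{\mathsf T})-\det S=w^{\mathsf T}\operatorname{adj}(S)\,w=-\det\begin{pmatrix}S&w\\ w^{\mathsf T}&0\end{pmatrix}.$$

Row and column operations show that the last determinant is unchanged when $wa^{\mathsf T}+aw^{\mathsf T}$ is added to $S$. The matrix $E^{\mathsf T}(Y-QYQ)E$ has this form, with $a=E^{\mathsf T}(Y\phi-\frac12(Y\phi,\phi)\phi)$. □

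**THEOREM 3.2 (Fundamental Theorem).** *Let $(\phi_\alpha,\mu_\alpha)$ be a weighted decomposition and let $t_0>0$. There is a random finite sequence $\alpha_1,\dots,\alpha_J$ such that, with probability one,*

$$\|(I-P_{\alpha_J})\cdots(I-P_{\alpha_1})\|_A^2\le\frac2{1+t_0}, \tag{3.1}$$

*and such that the numbers $\nu_\alpha=\#\{i:\alpha_i=\alpha\}$ satisfy*

$$\mathbb E\prod_\alpha z_\alpha^{\nu_\alpha}\le\exp\Big(2t_0\sum_\alpha\mu_\alpha(z_\alpha-1)\Big)\qquad\text{for all }z_\alpha\ge1. \tag{3.2}$$

*Proof.* We use $A$-orthonormal coordinates and normalize the $\phi_\alpha$. Put $Q_\alpha=I-P_\alpha$ and $B=\sum_\alpha\mu_\alpha P_\alpha\ge I$. We shall draw the indices independently and then change the probability measure by a determinant.

*Step 1: The process.* Attach to each $\alpha$ an independent Poisson clock of rate $\mu_\alpha$. Start with $E_0=I$, and replace $E_t$ by $Q_\alpha E_t$ whenever clock $\alpha$ rings. Paths are taken right continuous. Define

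$$W_t=2I-E_t^{\mathsf T}E_t-\int_0^tE_s^{\mathsf T}BE_s\,ds,\qquad\sigma=\inf\{t:\lambda_{\min}(W_t)\le0\}.$$

We have $W_0=I$, and a ring of $\alpha$ adds $E_{t-}^{\mathsf T}P_\alpha E_{t-}\ge0$ to $W$. Hence $W_t\ge0$ for $t\le\sigma$, and $\det W_\sigma=0$ if $\sigma<\infty$. Since $E_s^{\mathsf T}E_s$ is nonincreasing and $B\ge I$,

$$W_{t_0}\le2I-(1+t_0)E_{t_0}^{\mathsf T}E_{t_0}.$$

The sequence of rings in $[0,t_0]$ therefore satisfies (3.1) on the event $\{\sigma>t_0\}$.

*Step 2: A martingale.* Fix $z_\alpha\ge1$, and let $Z_t$ be the product of the $z_\alpha$ over all rings up to time $t$. The set $\mathcal Y=\{Y=Y^{\mathsf T}:0\le Y\le I\}$ is invariant under $Y\mapsto Q_\alpha YQ_\alpha$ and $Y\mapsto P_\alpha+Q_\alpha YQ_\alpha$. For bounded functions $g$ on $\mathcal Y$ define

$$(\mathcal Lg)(Y)=\sum_\alpha\mu_\alpha\big[g(Q_\alpha YQ_\alpha)-g(Y)+(z_\alpha-1)\,g(P_\alpha+Q_\alpha YQ_\alpha)\big].$$

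The operator $\mathcal L+\sum_\alpha\mu_\alpha$ preserves nonnegativity, and hence so does $e^{t\mathcal L}$ for $t\ge0$.

Let $f_t(Y)=\det(W_t+E_t^{\mathsf T}YE_t)$. Between rings, Jacobi's formula and Lemma 3.1 give

$$\frac d{dt}f_t(Y)=-\sum_\alpha\mu_\alpha\big[f_t(P_\alpha+Q_\alpha YQ_\alpha)-f_t(Q_\alpha YQ_\alpha)\big].$$

At a ring of $\alpha$, the product $Z_tf_t(Y)$ jumps by

$$Z_{t-}\big[z_\alpha f_{t-}(P_\alpha+Q_\alpha YQ_\alpha)-f_{t-}(Y)\big].$$

Adding the derivative and the compensator of the jumps, we find that

$$Z_tf_t-\int_0^tZ_s\,\mathcal Lf_s\,ds$$

is a martingale on $[0,t_0]$. Integrability holds because $f_t$ is uniformly bounded there and $Z_t\le Z_{t_0}$ has finite mean. All $f_t$ lie in the finite-dimensional, $\mathcal L$-invariant space of polynomials of degree at most $n$ on $\mathcal Y$. By the product rule,

$$M_t=Z_t\,\big(e^{(t_0-t)\mathcal L}f_t\big)(0)$$

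is a martingale as well. It is nonnegative for $t\le\sigma$, since then $f_t\ge0$ on $\mathcal Y$. Optional stopping at $\min(\sigma,t_0)$ yields

$$\mathbb E\big[Z_{t_0}\det W_{t_0}\,\mathbf 1_{\sigma>t_0}\big]\le\big(e^{t_0\mathcal L}f_0\big)(0). \tag{3.3}$$

*Step 3: The change of measure.* If all $z_\alpha=1$, then $(\mathcal Lg)(0)=0$ for every $g$. In that case $M_t=\det W_t$, which vanishes at $\sigma$, and optional stopping gives

$$\mathbb E\big[\det W_{t_0}\,\mathbf 1_{\sigma>t_0}\big]=1.$$

We take $\det W_{t_0}\mathbf 1_{\sigma>t_0}$ as the density of a new probability measure. Under this measure (3.1) holds almost surely, and the left side of (3.2) equals the left side of (3.3).

Finally, let $g(Y)=2^{\operatorname{rank}Y}$. Then $f_0(Y)=\det(I+Y)\le g(Y)$. Moreover $g(Q_\alpha YQ_\alpha)\le g(Y)$ and $g(P_\alpha+Q_\alpha YQ_\alpha)\le2g(Y)$. Thus $\mathcal Lg\le\gamma g$ with $\gamma=2\sum_\alpha\mu_\alpha(z_\alpha-1)$. By positivity, $e^{t_0\mathcal L}f_0\le e^{\gamma t_0}g$. Since $g(0)=1$, (3.2) follows. □

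From now on we take $t_0=7$, so that the contraction number is at most $1/2$. Choose $z_\alpha=2$ on a set $F$ and $z_\alpha=1$ elsewhere. Since $e^{14}<2^{21}$, Markov's inequality gives

$$\mathbb P\Big(\sum_{\alpha\in F}\nu_\alpha>21\,\mu(F)+a\Big)\le2^{-a}\qquad(a\ge0). \tag{3.4}$$

The theorem also shows that, up to a constant factor, the design of a cheapest SSC method is a convex problem.

**COROLLARY 3.3.** *Let $\mathcal D$ be a spanning set of nonzero vectors, each with a cost $c(\phi)\ge0$. Let $c_{\rm SSC}$ be the infimum of $\sum_ic(\phi_i)$ over sequences in $\mathcal D$ with $\|E_J\|_A\le1/2$. Let $c_*$ be the infimum of $\sum_\alpha\mu_\alpha c(\phi_\alpha)$ over weighted decompositions in $\mathcal D$. Then*

$$c_*/3\le c_{\rm SSC}\le14\,c_*.$$

*Proof.* The first inequality follows from Lemma 2.1. For the second, Jensen's inequality and (3.2), with a single $z_\alpha\downarrow1$, give $\mathbb E\nu_\alpha\le14\mu_\alpha$. □

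*Bibliographic comments.* For a prescribed order, the SSC rate is not controlled by the PSC spectrum alone; see Oswald [22]. Independent random orders reduce each fixed error in mean square [10], [27]. To contract in operator norm they can need a factor $\log n$ more steps, as an orthonormal basis shows.

The selection of rank-one terms with a lower bound on their *sum* is studied in [1], [3], [16]. Lau and Zhou [16, Theorem 1.8] control linear costs up to an additive term of the order of $n$ times the largest cost, which is too large for overlap constraints. The use of determinants that are affine in each rank-one term is familiar from Marcus, Spielman and Srivastava [20]. Theorem 3.2, which concerns *products*, appears to be new.

## 4. M-matrices and finite element equations

An SPD matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Under (1.2), the matrix $D=\operatorname{diag}(\hat A^{-1}\mathbf 1)$ therefore has a positive diagonal, and $D\hat AD$ has positive row sums. Diagonal scaling preserves supports and signs. We may thus assume that

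$$(u,v)_{\hat A}=\sum_{x<y}w_{xy}\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)+\sum_xr_xu(x)v(x), \tag{4.1}$$

where $w_{xy}=w_{yx}\ge0$, $w_{xx}=0$ and $r_x\ge0$.

Let $h\ge0$, and let $F$ be nondecreasing with $F(0)=0$. Comparing the terms of (4.1) one at a time gives

$$(h,F(h))_{\hat A}\ge0,\qquad\text{and}\qquad\|F(h)\|_{\hat A}^2\le(h,F(h))_{\hat A}\ \text{ if $F$ is 1-Lipschitz}. \tag{4.2}$$

Each term of (4.1) involves at most two indices. Hence, for subspaces of overlap $\Delta$ and $v_i\in\mathcal V_i$,

$$\Big\|\sum_iv_i\Big\|_A^2\le2\rho\Delta\sum_i\|v_i\|_A^2,\qquad\lambda_{\max}\Big(\sum_iP_i\Big)\le2\rho\Delta. \tag{4.3}$$

*Example 4.1.* Consider $-\nabla\cdot a\nabla U=F$ in a polyhedral domain of $\mathbb R^d$, with $U=0$ on the boundary. Let the scalar coefficient $a$ be integrable and positive almost everywhere. Let $A$ be the stiffness matrix of linear elements on a shape-regular simplicial mesh, which need not be quasi-uniform. Then

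$$\|v\|_A^2=\sum_\tau\Big(\int_\tau a\Big)\big|\nabla v|_\tau\big|^2 .$$

On each element, $|\nabla v|^2$ is equivalent to $(\operatorname{diam}\tau)^{-2}\sum(v(x)-v(y))^2$, where the sum is over the edges of $\tau$. Thus (1.2) holds with $\rho$ depending only on $d$ and the shape regularity.

*Bibliographic comments.* For the comparison of stiffness matrices with graph Laplacians, see Boman, Hendrickson and Vavasis [5].

## 5. Multilevel methods

In §§5.1–5.2 we assume that $A=\hat A$ has the form (4.1). The vectors will be slices of solutions of a discrete heat equation. Their levels will be determined by the measure of their supports.

**5.1. A representation of the inverse.** Put $\ell=\lfloor\log_2(2n)\rfloor$. Let $p$ be a probability vector with $p_x\ge1/(2n)$. Write $M=\operatorname{diag}(p)$, $(u,v)_p=(Mu,v)$ and $p(S)=\sum_{x\in S}p_x$. Choose time steps $\tau_k=2^{k-1}\tau_1$, $1\le k\le k_*$, such that

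$$\tau_1\lambda_{\max}(M^{-1}A)\le\tfrac16\le\tau_{k_*}\lambda_{\min}(M^{-1}A).$$

None of our estimates will depend on $k_*$. For each index $y$, with coordinate vector $e_y$, define

$$h_0^y=e_y/p_y,\qquad(M+\tau_kA)h_k^y=Mh_{k-1}^y. \tag{5.1}$$

Then $h_k^y\ge0$. Also $(h_k^y,\mathbf 1)_p\le1$, because $A\mathbf 1\ge0$.

**LEMMA 5.1.** *For all $b$,*

$$(A^{-1}b,b)\le12\sum_{k=1}^{k_*}\sum_y\tau_kp_y\,(b,h_k^y)^2.$$

*Proof.* The operator $S=M^{-1}A$ is self-adjoint in $(\cdot,\cdot)_p$. With $g=M^{-1}b$ and $R_k(\lambda)=\prod_{i\le k}(1+\tau_i\lambda)^{-1}$, we have

$$\sum_yp_y(b,h_k^y)^2=(R_k(S)^2g,g)_p,\qquad(A^{-1}b,b)=(S^{-1}g,g)_p.$$

For each eigenvalue $\lambda$ of $S$ there is a $k$ with $\xi=\tau_k\lambda\in[\frac16,\frac13]$. Since $\sum_{i\le k}\tau_i\le2\tau_k$, this $k$ satisfies $\lambda\tau_kR_k(\lambda)^2\ge\xi e^{-4\xi}\ge1/12$. □

**5.2. Construction of the levels.** For $j\ge0$ define

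$$H_j(h)=\max\{(h,\psi)_p:\ 0\le\psi\le1,\ (\psi,\psi)_p\le2^{-j}\}. \tag{5.2}$$

Given $h\ge0$ with $(h,\mathbf 1)_p\le1$, put

$$D(\theta)=\sum_xp_x\min\{h(x)/\theta,1\}^2,\qquad\theta_j=\inf\{\theta>0:D(\theta)\le2^{-j}\}.$$

The function $D$ is continuous and nonincreasing, with limits $p(\operatorname{supp}h)$ at $0$ and $0$ at infinity. Thus $0=\theta_0\le\theta_1\le\cdots<\infty$. Let $\psi_j=\min\{h/\theta_j,1\}$ if $\theta_j>0$, and let $\psi_j$ be the indicator of $\operatorname{supp}h$ if $\theta_j=0$. The *slices* of $h$ are

$$\phi_j=\min\{h,\theta_{j+1}\}-\min\{h,\theta_j\},\qquad0\le j\le\ell.$$

**LEMMA 5.2.** *The maximum in (5.2) is attained at $\psi_j$. Moreover,*

$$h=\sum_{j=0}^\ell\phi_j,\qquad p(\operatorname{supp}\phi_j)\le2^{-j},\qquad\sum_{j\ge1}2^{-j}\theta_j\le4, \tag{5.3}$$

$$\|\phi_j\|_A^2\le\theta_{j+1}\,(h,\psi_{j+1})_A. \tag{5.4}$$

*Proof.* If $\theta_j=0$, then $\psi_j$ is admissible and clearly optimal. If $\theta_j>0$, then $(\psi_j,\psi_j)_p=2^{-j}$, and $\psi_j(x)$ maximizes $h(x)\xi-\theta_j\xi^2/2$ over $\xi\in[0,1]$. Summing with the weights $p_x$ proves optimality.

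Since $\psi_j=1$ on $\{h>\theta_j\}$, this set has measure at most $2^{-j}$. It contains $\operatorname{supp}\phi_j$. It is empty for $j=\ell+1$, because $2^{-\ell-1}<1/(2n)$. This proves the first two assertions of (5.3). For the third, note that $\theta<\theta_j$ implies $2^{-j}<D(\theta)$. Hence

$$\sum_j2^{-j}\theta_j\le\int_0^\infty\sum_{j:\,2^{-j}<D(\theta)}2^{-j}\,d\theta\le2\int_0^\infty D(\theta)\,d\theta=4(h,\mathbf 1)_p\le4.$$

Finally, (4.2) gives

$$\|\phi_j\|_A^2\le(h,\phi_j)_A\le(h,\min\{h,\theta_{j+1}\})_A=\theta_{j+1}(h,\psi_{j+1})_A.\qquad\square$$

The next estimate is the central one. The weight spent on a level, over all time steps together, is bounded by the decrease of a single functional $H_j$.

**LEMMA 5.3.** *There is a weighted decomposition into nonnegative vectors, divided into levels $0\le j\le\ell$, such that level $j$ has total weight at most $96\cdot2^j$ and each of its vectors satisfies $p(\operatorname{supp}\phi)\le2^{-j}$.*

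*Proof.* Apply Lemma 5.2 to each $h_k^y$ with $k\ge1$, and denote the resulting quantities by $\theta_{k,j}^y$, $\psi_{k,j}^y$ and $\phi_{k,j}^y$. Zero slices are omitted, so the denominators below are positive. By (5.3) and the Cauchy–Schwarz inequality,

$$(b,h_k^y)^2\le4\sum_j\frac{2^{j+1}}{\theta_{k,j+1}^y}\,(b,\phi_{k,j}^y)^2.$$

By Lemma 5.1, inequality (2.2) holds with the weights

$$\mu_{k,j}^y=96\cdot2^j\,\tau_kp_y\,\|\phi_{k,j}^y\|_A^2\big/\theta_{k,j+1}^y.$$

From (4.2), (5.1) and the optimality of $\psi_{k,j+1}^y$ for $h_k^y$, we obtain

$$0\le\tau_k(h_k^y,\psi_{k,j+1}^y)_A=(h_{k-1}^y-h_k^y,\psi_{k,j+1}^y)_p\le H_{j+1}(h_{k-1}^y)-H_{j+1}(h_k^y).$$

The sum of the right side over $k$ is at most $H_{j+1}(h_0^y)\le1$. By (5.4), it follows that $\sum_{k,y}\mu_{k,j}^y\le96\cdot2^j$. □

Lemma 5.3 bounds the weighted overlap on average with respect to $p$. Varying $p$ gives a bound at every index.

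**LEMMA 5.4.** *There is a weighted decomposition into nonnegative vectors, with levels $0\le j\le\ell$, such that level $j$ has total weight at most $96\cdot2^j$, its vectors have at most $2^{1-j}n$ nonzero entries, and*

$$o(x):=\sum_{\alpha:\,\phi_\alpha(x)\ne0}\mu_\alpha\le385(\ell+1)\qquad\forall x.$$

*Proof.* Put $m=384n$ and $S_0=0\in\mathbb R^n$. For $i=1,\dots,m$, let $q$ be the probability vector proportional to $e^{S_{i-1}}$, and apply Lemma 5.3 with $p_x=\frac12(q_x+1/n)$. Let $o_i$ be the weighted overlap of the resulting family, and set $S_i=S_{i-1}+o_i/m$.

Each family has total weight at most $m$, so $0\le o_i\le m$. Since $q\le2p$, we also have $(q,o_i)\le192(\ell+1)$. The inequality $e^\xi\le1+2\xi$ on $[0,1]$ gives

$$\sum_xe^{S_i(x)}\le\Big(1+\frac{384(\ell+1)}m\Big)\sum_xe^{S_{i-1}(x)}.$$

Therefore $S_m\le\ln n+384(\ell+1)$. Take the union of the $m$ families and divide all weights by $m$. This preserves (2.2) and the bounds on the level weights, and the weighted overlap becomes $S_m$. The bound on the supports follows from $p_x\ge1/(2n)$. □

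**5.3. Uniform convergence.** We can now combine this construction with the Fundamental Theorem.

**THEOREM 5.5.** *Assume (1.2). There is a sequence of nonnegative vectors $\phi_1,\dots,\phi_J$, each assigned to a level $0\le j\le\log_2(2n)$, such that:*

1. *level $j$ contains at most $C\rho\,2^j$ vectors, each with at most $2^{1-j}n$ nonzero entries;*
2. *$J\le C\rho n$ and $\Delta\le C\rho\log(2n)$;*
3. *$\|E_J\|_A\le1/2$ and $K_0\le3$.*

*Proof.* Apply Lemma 5.4 to $\hat A$. Since $A^{-1}\le\hat A^{-1}$ and $\|\phi\|_A^2\le\rho\|\phi\|_{\hat A}^2$, multiplying the weights by $\rho$ gives a weighted decomposition for $A$. Draw a sequence by Theorem 3.2 with $t_0=7$.

Apply (3.4) to level $j$ with $a=j+3$, and to each set $\{\alpha:\phi_\alpha(x)\ne0\}$ with $a=\log_2(4n)$. The exceptional probabilities sum to at most $\frac14+\frac14$. Any other outcome satisfies assertions 1 and 2. Assertion 3 follows from (3.1) and Lemma 2.1. □

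A forward sweep followed by a backward sweep has error operator $E_J^*E_J$. It therefore defines an SPD preconditioner with condition number at most $4/3$. In Example 4.1 this preconditioner is applied in $O(n\log n)$ operations, with a constant independent of $a$.

**5.4. A lower bound.** The logarithm in Theorem 5.5 cannot be reduced, even on average over the indices.

**THEOREM 5.6.** *Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,m\}^d$, and let $n=m^d$. Every decomposition into one-dimensional subspaces satisfies*

$$K_0\sum_i|\operatorname{supp}\phi_i|\ge c_d\,n\log n,$$

*where $c_d>0$ depends only on $d$. In particular, $\|E_J\|_A\le1/2$ implies $\Delta\ge\frac13c_d\log n$.*

*Proof.* Constants in this proof depend on $d$. For $d=1$ the eigenvalues lie between $4k^2/(m+1)^2$ and $\pi^2k^2/(m+1)^2$, $1\le k\le m$. The sine expansion then bounds the entries of $e^{-tA}$ by $t^{-1/2}$. By tensor products, in dimension $d$ the entries are bounded by $t^{-d/2}$, and

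$$\operatorname{tr}A^{-d/2}\gtrsim n\sum_{k\in\{1,\dots,m\}^d}|k|^{-d}\gtrsim n\log n.$$

Let $\phi$ have $s$ nonzero entries. Then $(e^{-tA}\phi,\phi)\le st^{-d/2}\|\phi\|^2$. Using $1\le e^{-t\lambda}+t\lambda$ with $t=(2s)^{2/d}$, we get $\|\phi\|^2\lesssim s^{2/d}\|\phi\|_A^2$. Now split the following integral at $t=s^{2/d}$, and use $\lambda e^{-t\lambda}\le t^{-1}e^{-t\lambda/2}$ on the second part:

$$(A^{1-d/2}\phi,\phi)=\frac1{\Gamma(d/2)}\int_0^\infty t^{d/2-1}(Ae^{-tA}\phi,\phi)\,dt\lesssim s\|\phi\|_A^2+s^{1-2/d}\|\phi\|^2\lesssim s\|\phi\|_A^2.$$

By (2.1), $A^{-1}\le K_0\sum_i\phi_i\phi_i^{\mathsf T}/\|\phi_i\|_A^2$. Taking the trace against $A^{1-d/2}$ proves the first assertion. The second follows from Lemma 2.1. □

*Bibliographic comments.* For the model problem, see [6] and [28, Theorems 6.9–6.10]. The standard multilevel decomposition is not robust for general coefficients [23]. For general matrices, the theory of algebraic multigrid is mainly a two-level theory [29]. Napov and Notay [21] guarantee a convergence rate for diagonally dominant M-matrices, with a cost that depends on the coarsening achieved. Optimal algebraic multigrid for this class is posed in [2, Problem 2.3]. That problem also requires a fast set-up and linear cost, and it is not settled here. Kelner et al. [14] obtain nearly linear complexity from one-dimensional corrections in the cycle space of the graph.

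Decompositions of Green's functions over scales are used in [4], with locality measured by distance. Level sets of harmonic functions, and dissipation along a weighted heat flow, are used for the localization of electrical flows in [24] and [12], respectively. The functional (5.2) is a variant of the curve of Lovász and Simonovits [19]. Lemma 5.4 is a standard multiplicative weights argument.

## 6. Domain decomposition methods

In the model problem, stability comes from a partition of unity whose gradients are controlled by a coarse grid [28, Lemma 7.1]. We shall obtain both objects from one semidefinite program. Fix $2\le N<n$ and put $s=n/N$. Until Theorem 6.4 we assume that $A=\hat A$ has the form (4.1), and we write $A=L+\operatorname{diag}(r)$.

**6.1. The coarse space.**

**LEMMA 6.1.** *There are a matrix $G$ with unit diagonal and $0\le G\le sI$, and a subspace $\mathcal V_0$ of dimension at most $N$, such that the numbers $\omega_x=\sum_yw_{xy}(1-G_{xy})\ge0$ satisfy*

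$$\sum_x\omega_xv(x)^2\le\|v\|_A^2\qquad\text{whenever }P_0v=0. \tag{6.1}$$

*Proof.* Let $G$ minimize $\operatorname{tr}(LG)$ under the stated constraints. The identity is strictly feasible, since $s>1$. Semidefinite duality therefore gives a diagonal matrix $D$ and matrices $S,\Lambda\ge0$ with

$$L=D+S-\Lambda,\qquad SG=0,\qquad\Lambda(sI-G)=0.$$

The range of $\Lambda$ lies in the eigenspace of $G$ for the eigenvalue $s$. Its dimension is thus at most $\operatorname{tr}G/s=N$. Moreover $LG=DG-s\Lambda$, so $\omega_x=(LG)_{xx}\le D_{xx}$.

Set $\mathcal V_0=A^{-1}\operatorname{range}\Lambda$. If $P_0v=0$, then $\Lambda v=0$, and hence $(Dv,v)\le(Lv,v)\le\|v\|_A^2$. □

**6.2. A partition of unity.** Put $t=(7\ln(2N))^{1/2}$.

**LEMMA 6.2.** *There is a finite random family of vectors $0\le\psi_z\le1$, with disjoint supports of size at most $Cs$, such that for all $x,y$*

$$\mathbb E\sum_z\big(\psi_z(x)-\psi_z(y)\big)^2\le4t^2(1-G_{xy}),\qquad\mathbb P\big(\max_z\psi_z(x)=1\big)\ge c_0, \tag{6.2}$$

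*where $c_0\in(0,1)$ is absolute.*

*Proof.* Let $q$ and $q'$ be the probabilities that a standard normal variable exceeds $t$ and $t+1/t$, respectively. The usual tail bounds give $q'\gtrsim q\gtrsim t^{-1}e^{-t^2/2}$. Let $m=\lceil1/q\rceil$, and take independent centered Gaussian vectors $g_1,\dots,g_m$ with covariance $G$. For $\xi\in\mathbb R^m$ define

$$F_z(\xi)=\min\Big\{1,\ t\big(\xi_z-\max\{t,\max_{z'\ne z}\xi_{z'}\}\big)_+\Big\},$$

and put $\psi_z(x)=F_z(g_1(x),\dots,g_m(x))$. The supports are disjoint, and $\operatorname{supp}\psi_z\subset S_z:=\{y:g_z(y)>t\}$.

Almost everywhere $\sum_z|\nabla F_z|^2\le2t^2$. For standard Gaussian vectors $\xi,\xi'$ with correlation $\gamma\in[-1,1]$, the Hermite expansion and the inequality $1-\gamma^k\le k(1-\gamma)$ give

$$\mathbb E\big(F_z(\xi)-F_z(\xi')\big)^2\le2(1-\gamma)\,\mathbb E|\nabla F_z(\xi)|^2.$$

This proves the first estimate in (6.2). It remains true when we replace $\psi_z$ by zero whenever $|S_z|>Cs$, as we now do.

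Fix $x$. Since $\sum_yG_{xy}^2=(G^2)_{xx}\le s$, at most $4s$ indices $y$ have $G_{xy}>1/2$. For any other $y$, the variance of $g_z(x)+g_z(y)$ is at most $3$, so $\mathbb P(x,y\in S_z)\le e^{-2t^2/3}$. Hence

$$\mathbb E\big[\,|S_z|\ \big|\ g_z(x)>t+1/t\,\big]\le4s+ne^{-2t^2/3}/q'\lesssim s+ne^{-t^2/7}\lesssim s.$$

Choose $C$ so that the conditional probability of $|S_z|\le Cs$ is at least $1/2$. The $m$ events

$$\{g_z(x)>t+1/t,\quad|S_z|\le Cs,\quad g_{z'}(x)\le t\ \text{ for all }z'\ne z\}$$

are disjoint, and the $z$th implies $\psi_z(x)=1$. Their total probability is at least $\frac12mq'(1-q)^{m-1}\gtrsim1$. □

The differences in (6.2) are controlled only in expectation, and a union bound over the indices would introduce $\log n$. We avoid this by a cutoff, which gives an estimate for every outcome. Let $H=A+\operatorname{diag}(\omega)$.

**LEMMA 6.3.** *There is a random vector $0\le\eta\le1$ such that the vectors $\chi_z=\eta\psi_z$ satisfy $\mathbb P(\max_z\chi_z(x)\ge\frac12)\ge c_0/2$ for each $x$. For every outcome and every $v$,*

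$$\sum_{x,y}w_{xy}\,v(x)^2\sum_z\big(\chi_z(x)-\chi_z(y)\big)^2\lesssim t^2\,(Hv,v). \tag{6.3}$$

*Proof.* Put

$$e(x)=\sum_yw_{xy}\sum_z\big(\psi_z(x)-\psi_z(y)\big)^2,\qquad\beta=\frac{c_0}{16t^2},\qquad u=\beta H^{-1}e,\qquad\eta=(1-u)_+.$$

The inverse of $H$ is entrywise nonnegative, and $H\mathbf 1\ge\omega$. Thus $u\ge0$, and (6.2) gives $\mathbb Eu\le4t^2\beta H^{-1}\omega\le c_0/4$. Markov's inequality yields $\mathbb P(u(x)>\frac12)\le c_0/2$, which proves the first assertion.

Let $g=2-\eta^2$ and $k_x=r_x+\omega_x$. Then

$$(Hg)(x)=\sum_yw_{xy}\big(\eta(y)-\eta(x)\big)^2+2\eta(x)\sum_yw_{xy}\big(\eta(y)-\eta(x)\big)+k_xg(x).$$

If $\eta(x)>0$, then $\eta(y)-\eta(x)\ge u(x)-u(y)$. The second sum is then at least $(Lu)(x)=\beta e(x)-k_xu(x)$. Since $2\eta u\le1\le g$, we obtain at every $x$

$$(Hg)(x)\ge\Gamma(x):=\sum_yw_{xy}\big(\eta(x)-\eta(y)\big)^2+2\beta\eta(x)e(x).$$

The ground state identity

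$$(Hv,v)-\sum_x\frac{(Hg)(x)}{g(x)}\,v(x)^2=\sum_{x<y}w_{xy}\,g(x)g(y)\Big(\frac{v(x)}{g(x)}-\frac{v(y)}{g(y)}\Big)^2$$

and the bounds $1\le g\le2$ now give $\sum_x\Gamma(x)v(x)^2\le2(Hv,v)$. Finally, since $\sum_z\psi_z(y)^2\le1$,

$$\sum_z\big(\chi_z(x)-\chi_z(y)\big)^2\le2\eta(x)\sum_z\big(\psi_z(x)-\psi_z(y)\big)^2+2\big(\eta(x)-\eta(y)\big)^2.$$

The left side of (6.3) is therefore at most $\beta^{-1}\sum_x\Gamma(x)v(x)^2$. □

**6.3. The two-level method.** To an index set $\Omega_i$ we associate the space $\mathcal V_i$ of vectors supported in it.

**THEOREM 6.4.** *Assume (1.2), and let $2\le N<n$. There are a space $\mathcal V_0$ of dimension at most $N$ and index sets $\Omega_1,\dots,\Omega_J$, not necessarily distinct, with*

$$|\Omega_i|\le Cn/N,\qquad J\le CN\log N,\qquad\Delta\le C\log N,$$

*such that the decomposition $\mathbb R^n=\sum_{i=0}^J\mathcal V_i$ satisfies*

$$K_0\le C\rho,\qquad\kappa\Big(\sum_{i=0}^JP_i\Big)\le C\rho^2\log N.$$

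*Proof.* The condition number bound follows from the other bounds by (2.1) and (4.3). Passing from $\hat A$ to $A$ increases $K_0$ by at most the factor $\rho$. We may therefore assume that $A=\hat A$.

Take $k=\lceil16c_0^{-1}\ln N\rceil$ independent copies of the family in Lemma 6.3. Let $X(x)$ be the vector whose components $X_i(x)$ are the numbers $k^{-1/2}\chi_z(x)$ from all copies. Then $|X(x)|\le1$ and $0\le X_i(x)\le k^{-1/2}$. Put $c_1=c_0/16$. Chernoff's inequality gives

$$\mathbb P\big(|X(x)|^2<c_1\big)\le e^{-c_0k/16}\le1/N.$$

Fix an outcome for which $\Omega_*=\{x:|X(x)|^2<c_1\}$ has at most $s$ elements. Define a partition of unity by

$$\vartheta_i=\frac{X_i^2}{\max\{|X|^2,c_1\}},\qquad\vartheta_*=1-\sum_i\vartheta_i=\big(1-|X|^2/c_1\big)_+.$$

On the convex set $\{|X|\le1,\ 0\le X_i\le k^{-1/2}\}$, the map $X\mapsto(\sqrt kX_i^2)_i$ has norm at most $1$ and Lipschitz constant at most $2$. Hence $\Theta=((\sqrt k\,\vartheta_i)_i,\vartheta_*)$ is a bounded Lipschitz function of $X$, with absolute constants. It follows that

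$$|\Theta(x)v(x)-\Theta(y)v(y)|^2\lesssim|X(x)-X(y)|^2v(x)^2+\big(v(x)-v(y)\big)^2.$$

Suppose that $P_0v=0$. Then $(Hv,v)\le2\|v\|_A^2$ by (6.1). Using (4.1), the average of (6.3) over the copies, and $t^2\lesssim k$, we obtain

$$k\sum_i\|\vartheta_iv\|_A^2+\|\vartheta_*v\|_A^2\lesssim k\|v\|_A^2. \tag{6.4}$$

As subdomains take the supports of the $\vartheta_i$ and $k$ copies of $\Omega_*$. Assign $\vartheta_iv$ to the former and $\vartheta_*v/k$ to each of the latter. By (6.4), this splitting of $v$ is stable with an absolute constant. For a general $v$, assign $P_0v$ to $\mathcal V_0$ and split $v-P_0v$. Thus $K_0\lesssim1$, and the overlap is at most $2k$.

It remains to reduce the number of subdomains. Within each copy the supports are disjoint. Merge two of size less than $s$ as long as this is possible. At most $N+1$ sets remain in each copy, all of size $O(s)$. By (4.3) with overlap one, the merging increases $K_0$ by at most a factor $2$. Hence $J\le k(N+2)$. □

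The logarithm cannot be removed by another choice of subdomains or coarse space.

**THEOREM 6.5.** *Let $A=I+L$, where $L$ is the graph Laplacian of the cube $\{-1,1\}^d$, and let $n=2^d$. If $\mathbb R^n=\sum_{i=0}^J\mathcal V_i$, with $\dim\mathcal V_0\le d$ and all $|\Omega_i|\le s'<n$, then*

$$\kappa\Big(\sum_{i=0}^JP_i\Big)\ge K_0\Delta\ge\tfrac13\ln(n/s').$$

*Proof.* Put $\lambda=\ln(n/s')$. The logarithmic Sobolev inequality on the cube [11] states that

$$\sum_x\phi(x)^2\ln\frac{n\phi(x)^2}{\|\phi\|^2}\le(L\phi,\phi).$$

By Jensen's inequality, $\|\phi\|_A^2\ge\lambda\|\phi\|^2$ for $\phi\in\mathcal V_i$, $i\ge1$. Consequently $\|P_iv\|_A^2\le\lambda^{-1}\sum_{x\in\Omega_i}(Av)(x)^2$.

The affine functions form an invariant space of dimension $d+1$, on which $A$ has the eigenvalues $1$ and $3$. It contains a $v\ne0$ with $P_0v=0$. For this vector,

$$(Tv,v)_A\le\Delta\lambda^{-1}\|Av\|^2\le3\Delta\lambda^{-1}\|v\|_A^2.$$

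Hence $K_0\Delta\ge\lambda/3$. Testing with a coordinate vector at an index of maximal overlap gives $\lambda_{\max}(T)\ge\Delta$. □

Taking $d\ge N$ and $s'=Cn/N$, we see that the overlap and the condition number in Theorem 6.4 both have the best possible order in $N$.

*Bibliographic comments.* The model result is [28, Theorem 7.3]. Spectral coarse spaces [9], [26] give coefficient-independent bounds for prescribed subdomains, but their dimension depends on the coefficient. In Theorem 6.4 the dimension is prescribed and the subdomains are adapted to the matrix.

The program in Lemma 6.1 is the semidefinite form of the Donath–Hoffman partitioning bound [8]. Lemma 6.2 is a smoothed form of Gaussian rounding, related to orthogonal separators [7] and to the higher-order Cheeger inequalities of [17], [18]. Cube examples also show the sharpness of those inequalities. The use of the multiplier $\Lambda$ as a coarse space, together with the cutoff of Lemma 6.3, appears to be new.

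## Appendix: Tensor coefficients

We show that Theorem 5.5 has no coefficient-independent analogue for anisotropic diffusion. Take linear elements on $[0,2m]^2$, $m\ge2$, with integer nodes, diagonals in the direction $(1,1)$, and zero boundary values. Thus $n=(2m-1)^2$. Let $\xi=(1,2)^{\mathsf T}$ and $\varepsilon>0$. Let the coefficient be $\varepsilon I+\xi\xi^{\mathsf T}$ on the triangles with vertices

$$(i-1,j),\ (i,j),\ (i,j+1),\qquad1\le i\le2m,\quad1\le j<m,$$

and $\varepsilon I$ elsewhere. Write the stiffness matrix as $A=A_0+\varepsilon A_1$.

**PROPOSITION A.1.** *There is a $c_m>0$, independent of $\varepsilon$, such that every decomposition into one-dimensional subspaces with $\Delta<m/8$ has $K_0\ge c_m/\varepsilon$. For sufficiently small $\varepsilon$, the bound $\|E_J\|_A\le1/2$ therefore requires $\Delta\ge\sqrt n/16$.*

*Proof.* Associate with the $j$th row of $v$ the polynomial $v_j(z)=\sum_iv(i,j)z^i$. On a marked triangle,

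$$\xi\cdot\nabla v=2v(i,j+1)-v(i,j)-v(i-1,j).$$

Hence $A_0v=0$ if and only if $2v_{j+1}=(1+z)v_j$ for $1\le j<m$. In particular, every first row in $\mathcal U=\operatorname{span}\{z,\dots,z^m\}$ extends linearly to a vector in $\ker A_0$.

By Descartes' rule of signs, a nonzero multiple of $(1+z)^{j-1}$ has at least $j$ nonzero coefficients. A vector in $\ker A_0$ with a nonzero first row thus has at least $m(m+1)/2$ nonzero entries. Call any vector with that many entries *large*. For each smaller support, the first row vanishes wherever the form $(A_0\phi,\phi)$ does. There are finitely many supports, so the first row of every vector $\phi$ that is not large has Euclidean norm at most $C_m\|\phi\|_A$.

If $\Delta<m/8$, the $\phi_i$ have fewer than $m^3/2$ nonzero entries in total. Hence $J<m^3/2$, and fewer than $m$ of them are large. Choose a unit vector in $\mathcal U$ orthogonal to the first rows of the large ones. Let $b$ be its extension by zero and $v$ its extension to $\ker A_0$. By (2.1) and (2.2),

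$$\frac1{\varepsilon(A_1v,v)}=\frac{(b,v)^2}{\|v\|_A^2}\le(A^{-1}b,b)\le K_0\sum_i\frac{(b,\phi_i)^2}{\|\phi_i\|_A^2}\le K_0\,m^3C_m^2.$$

Since $(A_1v,v)$ is bounded in terms of $m$, the first assertion follows. The second follows from Lemma 2.1. □
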